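\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\noindent\textsc{Proof of #1} }
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\centerline{\Large Exceptional Tail Indices of Aggregated Dirichlet Risks}
\vskip 0.4cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.4cm

\noindent{\bf Abstract:} A weighted sum of $p$th powers of Dirichlet risks is known to lie in the Gumbel max-domain of attraction only if the radial component does. We determine exactly when this converse extends to the Fr\'echet domain for all large tail indices. For two or more positive weights, not all equal if $p=1$, the set of indices at which it fails is finite, bounded, or unbounded with exponentially small gaps, according as an explicit constant is negative, zero or positive. At each such index the aggregated risk can have an exact Pareto tail, while neither the radius nor any single risk lies in a max-domain of attraction. If $p>1$ and all Dirichlet parameters exceed $1/2$, then the converse fails at any prescribed index for suitable weights.

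\section{Introduction and Main Result}

Let $\vk U=(U_1,\ldots,U_d)$, $d\ge2$, have the standard Dirichlet distribution on the unit simplex with parameter $\vk\alpha\in(0,\infty)^d$, and put $\overline\alpha=\sum_{i=1}^d\alpha_i$. If $R>0$ is a random variable (rv) independent of $\vk U$, with distribution function (df) $F$, then $\vk X=R\vk U$ is called a Dirichlet random vector with radial component $R$. For $p>0$ we consider the aggregated risk
\[
S_p=\sum_{i=1}^d\lambda_iX_i^p=R^pZ,\qquad Z=\sum_{i=1}^d\lambda_iU_i^p .
\]
The weights are positive, and we scale and label them so that
\begin{equation}\label{weights}
1=\lambda_1=\cdots=\lambda_m>\lambda_{m+1}\ge\cdots\ge\lambda_d>0,\qquad \alpha_1=\max_{i\le m}\alpha_i .
\end{equation}
For $p=1$ we assume that $m<d$, since otherwise $S_1=R$.

Hashorva \cite{H} found the tail asymptotics of $S_p$ for $F$ in the Gumbel max-domain of attraction (MDA). Theorem 2.3 of that paper gives a converse: whatever $\vk\alpha$, $\vk\lambda$ and $p$ may be, if $S_p$ has df in the Gumbel MDA, then so has $R$. A single portfolio therefore decides the matter for all portfolios. For the Fr\'echet MDA the direct implication is Breiman's lemma, and for the converse \cite{H} refers to the general theory in \cite{JMRS,DMRS} without giving details.

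Our aim is to show how far the converse can be carried into the Fr\'echet MDA. We say that a rv is regularly varying with index $\gamma$ if its survival function is regularly varying at infinity with exponent $-\gamma$. Call $\gamma>0$ \emph{exceptional} if, for some $F$, the rv $S_p^{1/p}$ is regularly varying with index $\gamma$ but $R$ is not. Write $\EE=\EE(\vk\alpha,\vk\lambda,p)$ for the set of exceptional indices.

By a theorem of Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS}, $\gamma$ is exceptional precisely when the Mellin transform $\E{Z^s}$ vanishes somewhere on the line $\Re s=\gamma/p$. Versions of this criterion for random vectors and for dependent factors appear in \cite{DMRS} and \cite{MP}. It is easily checked for Gamma, Pareto or Beta factors. Here the transform is a $(d-1)$-fold integral, and we know of no earlier description of $\EE$. It turns out to be governed by the sign of
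\begin{equation}\label{D}
D=\begin{cases}
\displaystyle\max\Bigl(\max_{i\ge2}\alpha_i-\tfrac12,\ \max_{i>m}\alpha_i-\alpha_1\Bigr),& p>1,\\[2mm]
\displaystyle\max_{i>m}\sum_{j:\lambda_j=\lambda_i}\alpha_j-\sum_{j\le m}\alpha_j,& p=1,\\[3mm]
\displaystyle\frac p2-\min_{i\le d}\alpha_i,& p<1,
\end{cases}
\end{equation}
where a maximum over the empty set is $-\infty$.

\begin{theo}\label{T1}
Let $d\ge2$ and $p>0$, and suppose that \eqref{weights} holds, with $m<d$ if $p=1$. Then $\EE$ is at most countable.\\
a) If $D<0$, then $\EE$ is finite, possibly empty.\\
b) If $D=0$, then $\EE$ is bounded.\\
c) If $D>0$, then there is $c>0$ such that for all large $x$
\begin{equation}\label{gaps}
\EE\cap[x-e^{-cx},\,x+e^{-cx}]\ne\emptyset .
\end{equation}
Moreover, for every $\gamma\in\EE$ there is a df $F$, with $\overline F(r)=1-F(r)$ of exact order $r^{-\gamma}$, such that
\begin{equation}\label{pareto}
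\pk{S_p>u}=\E{Z^{\gamma/p}}\,u^{-\gamma/p}\quad\text{for all large }u,
\end{equation}
whereas none of $R,X_1,\ldots,X_d$ has df in any MDA.
\end{theo}

\noindent{\bf Remarks}: a) The converse holds for all large indices if and only if $D\le0$. When $D>0$, no assumption of the form $\E{R^k}<\infty$ restores it.\\
b) Let all $\alpha_i$ equal $1$, which is the model underlying the Archimedean copulas \cite{MN}. For every dimension and all weights, statement a) applies if $p<1$ and statement c) applies if $p>1$. For example, if $d=2$ and $S_2=X_1^2+X_2^2$, the proof produces exceptional indices
\begin{equation}\label{example}
\gamma_n=\log_2\Bigl(\frac{\pi^2n}{\log4}\Bigr)+o(1),\qquad n\to\infty .
\end{equation}
c) For $p>1$ and $F$ in the Gumbel MDA, the risks with weight below $1$ have no effect on the tail asymptotics of $S_p$; see Theorem 1.1 in \cite{H}. Here they can be decisive. The risk $X_1^p$ alone has no exceptional index, but if $\alpha_2>1/2$, then \eqref{gaps} holds however small the remaining weights are.\\
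d) Components with weight zero may be deleted before the theorem is applied. They multiply $Z$ by the $p$th power of an independent Beta rv, whose Mellin transform has no zero with $\Re s>0$.\\
e) In statement a) ``finite'' cannot be replaced by ``empty''. Take $p=1$, $\vk\alpha=(3,2,2)$ and $\vk\lambda=(1,1/2,\lambda_3)$. Then $D=-1$ for $\lambda_3<1/2$, and $D=1$ for $\lambda_3=1/2$. By Lemma \ref{L1} and Hurwitz's theorem, the number of exceptional indices tends to infinity as $\lambda_3\uparrow1/2$.

Section 2 explains the thresholds in \eqref{D} and gives three further results. Section 3 contains the proofs, which use two analytic lemmas from the Appendix.

\section{Discussions and Extensions}

Let $p\ne1$. On the face of the simplex spanned by a non-empty set $I\subset\{1,\ldots,d\}$, the function $z(\vk u)=\sum_i\lambda_iu_i^p$ has exactly one critical point $\vk u^I$ in the relative interior. This point and the corresponding value are given by
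\begin{equation}\label{vI}
u^I_i=\frac{\lambda_i^{1/(1-p)}}{\sum_{j\in I}\lambda_j^{1/(1-p)}},\quad i\in I,\qquad\qquad v_I=z(\vk u^I)=\Bigl(\sum_{i\in I}\lambda_i^{1/(1-p)}\Bigr)^{1-p}.
\end{equation}
Each critical point contributes a singular term at $v_I$ to the df of $Z$. A radius in the Gumbel MDA sees only the one at the upper endpoint, whereas a regularly varying radius sees all of them. The inequality $D>0$ says that some lower singularity is stronger than the one at the endpoint.

The zeros of a finite Laplace transform with competing singularities are classically found along logarithmic curves, by means of a Newton polygon; see \cite{Langer} and Chapter 12 of \cite{BC}. We follow that method. What has to be added is an expansion over all faces, where the phase is not smooth, and a proof that faces with a common critical value do not cancel in the relevant terms. A related fact is known for Kummer's function, the confluent limit of our case $d=2$, $p=1$: for Beta parameters with sum at least $2$, their order decides which half-plane contains the zeros \cite{BMN}.

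\subsection{Prescribed Tail Index}

A fixed portfolio has only countably many exceptional indices. The next result gives conditions under which every index is exceptional for some portfolio.

\begin{theo}\label{T2}
Suppose that either $p>1$ and $\min_{i\le d}\alpha_i>1/2$, or $p<1$ and $\max_{i<d}\alpha_i<\min(\alpha_d,p/2)$. For $\vk\lambda$ as in \eqref{weights} and $t\in(0,1)$, let $\EE_t$ be the exceptional set of the weights $(1,t\lambda_2,\ldots,t\lambda_d)$.\\
a) For every $\gamma>0$ there is a sequence $t_n\downarrow0$ such that $\gamma\in\EE_{t_n}$ for all $n$.\\
b) For each $t$ there is $C>0$ such that $\EE_t\cap(0,x]$ has $O(e^{Cx})$ elements as $x\to\infty$.
\end{theo}

Under these assumptions $D>0$. Thus statement b) shows that the exponential order of the gaps in \eqref{gaps} cannot be improved in general.

\subsection{The Critical Case}

Let $\vk W$ be a spherical random vector without mass at the origin. Then $(W_1^2,\ldots,W_d^2)$ is a Dirichlet random vector with all $\alpha_i=1/2$, and $S_p=\sum_i\lambda_i|W_i|^{2p}$. For $p>1$ we have $D=0$. In this example the exceptional indices can be dense in an interval, so statement b) of Theorem \ref{T1} describes a separate regime.

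\begin{prop}\label{P1}
Let $p\ge3/2$ and $\alpha_1=\cdots=\alpha_d=1/2$. For Lebesgue almost all $1>\lambda_2\ge\cdots\ge\lambda_d>0$, the set of accumulation points of $\EE$ equals $[0,\gamma_*]$, where $\gamma_*>0$ is the unique solution of
\begin{equation}\label{gstar}
\sum_{I\ne\emptyset}\Bigl(\frac2{p-1}\Bigr)^{(|I|-1)/2}v_I^{\gamma_*/p}=2 .
\end{equation}
\end{prop}

\subsection{Two Portfolios}

The converse is restored, for all indices simultaneously, by almost any second portfolio.

\begin{prop}\label{P2}
Let $\vk\alpha,\vk\lambda,p$ be as in Theorem \ref{T1}. Lebesgue almost every $\vk\lambda'\in(0,\infty)^d$ has the following property: for any $F$, if both $\sum_i\lambda_iX_i^p$ and $\sum_i\lambda_i'X_i^p$ have df in the Fr\'echet MDA, then so has $R$.
\end{prop}

\section{Proofs}

Throughout $s=\sigma+\ii\theta$, powers and logarithms take their principal values, and
\[
M(s)=\E{Z^s}.
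\]
Since $Z$ stays in a compact subset of $(0,\infty)$, the function $M$ is entire of exponential type. Also $M(\bar s)=\overline{M(s)}$.

We begin with three lemmas. The first is the criterion of \cite{JMRS} in our setting, and the log-periodic construction in its proof is also taken from that paper.

\begin{lem}\label{L1}
We have $\EE=\{p\Re s: M(s)=0,\ \Re s>0\}$. For each $\gamma\in\EE$ there is a df $F$ as in the last assertion of Theorem \ref{T1}.
\end{lem}

\proofof{Lemma \ref{L1}} Let $V>0$ be bounded and independent of $R$. Theorem 2.3 and Remark 2.4 in \cite{JMRS} show that if $RV$ is regularly varying with index $\gamma>0$, and $\E{V^{\gamma+\ii\theta}}\ne0$ for all real $\theta$, then $R$ is regularly varying with index $\gamma$. Taking $V=Z^{1/p}$ gives one inclusion.

Suppose next that $M((\gamma+\ii\theta)/p)=0$ with $\gamma>0$. Then $\theta\ne0$, and we may take $\theta>0$. With $\ve=\gamma/(\gamma+\theta)$, the function
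\[
\overline F(r)=r^{-\gamma}\bigl(1+\ve\sin(\theta\log r)\bigr),\qquad r\ge1,
\]
decreases from $1$ to $0$. For $V$ as above and all large $u$,
\[
\pk{RV>u}=u^{-\gamma}\Bigl(\E{V^\gamma}+\ve\Im\bigl(u^{\ii\theta}\E{V^{\gamma-\ii\theta}}\bigr)\Bigr).
\]
For $V=Z^{1/p}$ the second term vanishes, which gives \eqref{pareto}. It does not vanish for $V=1$, nor for $V=U_i$, whose Mellin transform is a ratio of Gamma functions. In these cases the tail is $u^{-\gamma}$ times a positive, non-constant, continuous periodic function of $\log u$. Such a tail has infinite endpoint and is neither regularly nor rapidly varying, so the df lies in no MDA. \QED

When $p=1$ we add up the components of $\vk U$ that carry the same weight. This gives again a standard Dirichlet vector, and changes neither $Z$ nor $D$. In studying $M$ we may therefore assume that $\lambda_1>\cdots>\lambda_d$ if $p=1$.

For $p\ne1$ let $\II$ be the family of all non-empty subsets of $\{1,\ldots,d\}$. For $p=1$ let it be the family of singletons, with $\vk u^{\{j\}}$ the $j$th vertex and $v_{\{j\}}=\lambda_j$. For $I\in\II$ put
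\[
A_I=\sum_{i\notin I}\alpha_i,\qquad
\beta_I=\frac{|I|-1}2+\frac{A_I}{\min(p,1)},\qquad
\beta_I^+=\begin{cases}(|I|-1)/2,&p>1,\\ \sum_{i<j}\alpha_i,&p=1,\ I=\{j\},\\ A_I/p,&p<1.\end{cases}
\]

\begin{lem}\label{L2}
There are $\delta\in(0,1)$ and non-zero constants $c_I=|c_I|e^{\ii\pi\beta_I^+}$ such that, for every $K>0$,
\begin{equation}\label{exp}
M(s)=\sum_{I\in\II}v_I^s\,s^{-\beta_I}\bigl(c_I+O(\theta^{-\delta})\bigr),\qquad\theta\to\infty,
\end{equation}
uniformly for $|\sigma|\le K\log\theta$. For $p\ne1$ the $c_I$ are continuous in $\vk\lambda\in(0,\infty)^d$, and \eqref{exp} is locally uniform in $\vk\lambda$. For $p>1$,
\begin{equation}\label{cI}
|c_I|=\frac{\Gamma(\overline\alpha)}{p^{A_I}}\Bigl(\frac{2\pi}{p(p-1)}\Bigr)^{(|I|-1)/2}\prod_{i\in I}\frac{(u_i^I)^{\alpha_i-1/2}}{\Gamma(\alpha_i)} .
\end{equation}
\end{lem}

\proofof{Lemma \ref{L2}} Put $\ve=\max(p,1/p)-1$ if $p\ne1$, and $\ve=1$ if $p=1$. Let $2\delta=\min(1/2,\ve)$ and $\eta=\delta/(2K)$.

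To each point $\vk u^0$ of the simplex we assign a neighbourhood on which $|\log z-\log z(\vk u^0)|\le\eta$, whose closure contains no $\vk u^I\ne\vk u^0$, and which is small enough for the local arguments below. Take a finite subcover and a subordinate partition of unity made of smooth functions on $\mathbb R^d$. The member belonging to $\vk u^I$ equals $1$ on the simplex near $\vk u^I$. Then $M$ is a finite sum of terms $z(\vk u^0)^sM_\chi(s)$, where
\[
M_\chi(s)=\E{\chi(\vk U)(Z/z(\vk u^0))^s}
\]
and $\chi$ is the member belonging to $\vk u^0$.

Fix $\vk u^0$, let $I=\{i:u^0_i>0\}$, and let $J$ be the complement of $I$. We use the coordinates $\vk u_I=(1-r)\vk\omega$, $\vk u_J=r\vk\omega'$, where $r=\sum_{i\in J}u_i$. Under the Dirichlet law $\vk\omega,\vk\omega',r$ are independent. The first two are standard Dirichlet with parameters $\vk\alpha_I$ and $\vk\alpha_J$, and $r$ is Beta with parameters $A_I=\sum_{i\in J}\alpha_i$ and $\overline\alpha-A_I$. Writing $z_I,z_J$ for the partial sums of $z$, we have
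\begin{equation}\label{split}
\log z=\log z_I(\vk\omega)+\log\bigl((1-r)^p+br^p\bigr),\qquad b=\frac{z_J(\vk\omega')}{z_I(\vk\omega)} .
\end{equation}
Here $b$ stays in a compact subset of $(0,\infty)$. If $J$ is empty, then $r$, $\vk\omega'$ and the last logarithm are absent.

\smallskip
\emph{Step 1: $\vk u^0$ is not one of the points $\vk u^I$, $I\in\II$.} Then $|I|\ge2$, and the gradient of $z_I$ along the face does not vanish at $\vk u^0$. On the support of $\chi$ the density of $\vk\omega$ is smooth. The phase \eqref{split} has bounded derivatives of every order in $\vk\omega$, and its $\vk\omega$-gradient is bounded away from zero, uniformly in $r$ and $\vk\omega'$. Repeated integration by parts in $\vk\omega$ gives $M_\chi(\ii\theta)=O(\theta^{-N})$ for every $N$.

\smallskip
\emph{Step 2: $\vk u^0=\vk u^I$ with $I\in\II$.} We claim that
\begin{equation}\label{axis}
M_\chi(\ii\theta)=(\ii\theta)^{-\beta_I}\bigl(c_I+O(\theta^{-2\delta})\bigr),\qquad\theta\to\infty .
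\end{equation}
In each case we reduce the integral to Lemma \ref{A1}. Note that $e^{-\ii\pi\nu/2}\theta^{-\nu}=(\ii\theta)^{-\nu}$ and $e^{\ii\pi\nu/2}\theta^{-\nu}=e^{\ii\pi\nu}(\ii\theta)^{-\nu}$.

Let first $p=1$ and $I=\{j\}$. Put $L=\sum_{i\ne j}(\lambda_i/\lambda_j-1)u_i$, so that $z=\lambda_j(1+L)$. The variables
\[
x_i=|\lambda_i/\lambda_j-1|\,u_i\,\frac{\log(1+L)}L,\qquad i\ne j,
\]
are smooth coordinates near the vertex. In these coordinates $\log(z/\lambda_j)=\sum_{i<j}x_i-\sum_{i>j}x_i$, and the density is $\prod_{i\ne j} x_i^{\alpha_i-1}$ times a smooth positive function. Lemma \ref{A1} gives \eqref{axis}.

Let now $p\ne1$. The critical point of $z_I$ is a non-degenerate minimum if $p>1$, and a non-degenerate maximum if $p<1$. By the Morse lemma there are smooth coordinates $y_1,\ldots,y_{|I|-1}$ for $\vk\omega$ in which
\[
\log z_I(\vk\omega)=\log v_I+\operatorname{sgn}(p-1)\sum_jy_j^2 .
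\]
To treat the second term of \eqref{split}, put $\rho=r^{\min(p,1)}$ and $k(r)=(1-(1-r)^p)/r$. The function $k$ is smooth near $0$ with $k(0)=p$, and
\[
(1-r)^p+br^p=\begin{cases}1-\rho\bigl(k(\rho)-b\rho^\ve\bigr),&p>1,\\ 1+\rho\bigl(b-\rho^\ve k(\rho^{1+\ve})\bigr),&p<1.\end{cases}
\]
The logarithm of this expression is therefore $-\operatorname{sgn}(p-1)\,x$ with $x=\rho\,h(\rho,\rho^\ve,b)$. Here $h$ is smooth, and $h(0,0,b)$ equals $p$ if $p>1$ and $b$ if $p<1$. By the implicit function theorem, the equation $g\,h(\xi_1g,\xi_2g^\ve,b)=1$ has a smooth positive solution $g(\xi_1,\xi_2,b)$ for small $\xi_1,\xi_2$. Hence
\[
\rho=x\,g(x,x^\ve,b).
\]
It follows that $r$, $\rho/x$ and $\partial\rho/\partial x$ are smooth functions of $(x,x^\ve,b)$, the last two being positive. With $\nu=A_I/\min(p,1)$, the measure $r^{A_I-1}dr$ is a constant multiple of $\rho^{\nu-1}d\rho$. Changing variables and then integrating out $\vk\omega'$, we obtain
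\[
M_\chi(\ii\theta)=\int_{\mathbb R^{|I|-1}}\int_0^\infty\psi(\vk y,x,x^\ve)\,x^{\nu-1}\exp\Bigl(\ii\theta\operatorname{sgn}(p-1)\bigl(\textstyle\sum_jy_j^2-x\bigr)\Bigr)\,dx\,d\vk y ,
\]
with $\psi$ smooth, compactly supported and positive at the origin. Split the $\vk y$-space into orthants and substitute $y_j=\pm x_j^{1/2}$. Lemma \ref{A1} now gives \eqref{axis}, with $c_I$ independent of $\chi$.

For $p>1$ the variable $r$ contributes the factor $p^{-A_I}\Gamma(\overline\alpha)/\Gamma(\overline\alpha-A_I)$ to $|c_I|$, because $x\sim pr$. The variable $\vk\omega$ contributes its density at $\vk u^I$ times $(2\pi)^{(|I|-1)/2}(\det H)^{-1/2}$, where $H$ is the Hessian of $\log z_I$ in $|I|-1$ of the coordinates $\omega_i$. This Hessian is the form $p(p-1)\sum_{i\in I}\xi_i^2/u_i^I$ restricted to $\sum_i\xi_i=0$. Thus $\det H=(p(p-1))^{|I|-1}/\prod_{i\in I}u_i^I$, and \eqref{cI} follows.

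\smallskip
\emph{Step 3: leaving the imaginary axis.} We have $|M_\chi(s)|\le e^{\eta|\sigma|}$. In the situation of Step 2, the function
\[
e^{-2\eta s}s^{2\delta}\bigl(s^{\beta_I}M_\chi(s)-c_I\bigr)
\]
is bounded on both edges of the first quadrant and grows at most polynomially inside. By the Phragm\'en--Lindel\"of principle it is bounded in the quadrant. The second quadrant is treated with the factor $e^{2\eta s}$. Since $e^{2\eta|\sigma|}\le\theta^\delta$ for $|\sigma|\le K\log\theta$, we get $M_\chi(s)=s^{-\beta_I}(c_I+O(\theta^{-\delta}))$ in that region.

The same argument shows that the terms from Step 1 are $O(\theta^{-N})$ there, for every $N$. They can be absorbed into the error terms, because each $|v_I^ss^{-\beta_I}|$ is at least a fixed power of $\theta$. This proves \eqref{exp}.

Finally, for $p\ne1$ the same partition of unity serves for all weights near a given $\vk\lambda$. The Morse coordinates and the function $g$ depend smoothly on the weights, so the $c_I$ are continuous and all the bounds are locally uniform. \QED

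Let $v_0=\max_Iv_I$, which is the upper endpoint of $Z$, and define
\[
\ell_I=\log\frac{v_0}{v_I},\qquad\beta_0=\min_{I:\ell_I=0}\beta_I,\qquad\kappa=\max_{I:\ell_I>0}\frac{\beta_0-\beta_I}{\ell_I},\qquad\kappa_+=\max(\kappa,0).
\]
Then $\beta_I+\kappa_+\ell_I\ge\beta_0$ for all $I\in\II$. Let $\II_*$ be the family of those $I$ for which equality holds, and put
\[
f(s)=s^{\beta_0}v_0^{-s}M(s),\qquad P(\zeta)=\sum_{I\in\II_*}c_Ie^{-\ell_I\zeta}.
\]
By \eqref{exp} there is $\delta_1\in(0,1)$ such that
\begin{equation}\label{fP}
f(s)=P(s-\kappa_+\log s)+O(\theta^{-\delta_1}),\qquad\theta\to\infty,
\end{equation}
uniformly as long as $\sigma-\kappa_+\log\theta$ stays bounded.

\begin{lem}\label{L3}
The numbers $\kappa$ and $D$ have the same sign, and the constant term $b_0$ of $P$ is positive. If $\kappa<0$, then $P$ is constant. If $\kappa>0$, then $P$ is not constant.
\end{lem}

\proofof{Lemma \ref{L3}} The sets with $\ell_I=0$ are the singletons of weight $1$ if $p\ge1$, and the full set if $p<1$. For these $\beta_I^+=0$, hence $b_0>0$. If $\kappa<0$, then $\II_*$ contains no other set.

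If $\kappa>0$, then $\II_*$ contains a set with $\ell_I>0$, and we have to exclude cancellation. It suffices to show that $c_I$ and $c_J$ have the same argument whenever $I,J\in\II_*$ and $v_I=v_J$. Such sets satisfy $\beta_I=\beta_J$, so for $p\ne1$ it is enough to prove that $|I|=|J|$. Below we write $g(I)=\sum_{i\in I}g_i$ and $\mu(I)=\sum_{i\in I}\mu_i$.

\smallskip
\emph{Case $p=1$.} We have $\beta_0-\beta_{\{j\}}=\alpha_j-\alpha_1$, and the values $v_{\{j\}}$ are distinct. Both claims follow.

\smallskip
\emph{Case $p<1$.} Put $g_i=1/2-\alpha_i/p$, and let $\mu_i$ be proportional to $\lambda_i^{1/(1-p)}$ with sum $1$. Then
\[
\beta_0-\beta_I=g(I^c),\qquad\ell_I=-(1-p)\log(1-\mu(I^c)).
\]
Hence $\kappa$ has the sign of $\max_ig_i=D/p$. Suppose that $\kappa>0$ and $|I^c|\ge2$. Since $1-\mu(I^c)<\prod_{j\notin I}(1-\mu_j)$,
\[
\kappa\ell_I>\sum_{j\notin I}\kappa\ell_{\{j\}^c}\ge\sum_{j\notin I}g_j=\beta_0-\beta_I .
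\]
So every member of $\II_*$ other than the full set has $d-1$ elements.

\smallskip
\emph{Case $p>1$.} Put $g_i=\alpha_i-1/2$ and $\mu_i=\lambda_i^{1/(1-p)}$. Then
\[
\beta_0-\beta_I=g(I)-g_1,\qquad\ell_I=(p-1)\log\mu(I).
\]
The maximum of $g(I)-g_1$ over the sets $\{1,i\}$, $i\ge2$, and $\{i\}$, $i>m$, equals $D$. Suppose that $D\le0$ and $|I|\ge2$. Pick $j\in I$, with $j=1$ if $1\in I$. Then $g_j\le g_1$, and so $g(I)-g_1\le g(I\setminus\{j\})\le D$. Therefore $\kappa$ and $D$ have the same sign.

Let now $\kappa>0$ and $k=\kappa(p-1)$. The members of $\II_*$ are the minimisers, among non-empty sets, of
\[
\Phi(I)=k\log\mu(I)-g(I).
\]
Let $I\ne J$ be minimisers with $\mu(I)=\mu(J)$, so that also $g(I)=g(J)$. If they intersected, strict concavity of the logarithm would give $\Phi(I\cup J)+\Phi(I\cap J)<\Phi(I)+\Phi(J)$, which is impossible. Hence they are disjoint, and $\Phi(I\cup J)\ge\Phi(I)$ yields
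\[
g(I)\le k\log2 .
\]
If $I$ could be split into two non-empty parts $I_1,I_2$, then
\[
2\Phi(I)\le\Phi(I_1)+\Phi(I_2)\le2k\log\mu(I)-k\log4-g(I),
\]
that is, $g(I)\ge k\log4$. This is a contradiction. Thus $|I|=1$, and likewise $|J|=1$. \QED

\proofof{Theorem \ref{T1}} The countability of $\EE$ and the last assertion follow from Lemma \ref{L1}. By symmetry we only need to locate the zeros of $M$ with $\theta\ge0$.

a), b) Let $D\le0$, so that $\kappa_+=0$. For $\sigma\ge0$ we have $|f(s)|\le|s|^{\beta_0}$, and by \eqref{fP} the function $f$ is bounded on the imaginary axis. By the Phragm\'en--Lindel\"of principle it is bounded in the right half-plane, so it is the Poisson integral of its boundary values. Using \eqref{fP}, dominated convergence and the Riemann--Lebesgue lemma, we get
\[
f(\sigma)=\frac2\pi\Re\int_0^\infty\frac{f(\ii\sigma y)}{1+y^2}\,dy\to b_0,\qquad\sigma\to\infty .
\]
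Thus $f-P$ is bounded in the first quadrant and tends to $0$ along both edges. Lindel\"of's theorem (Section 5.6 in \cite{Titch}) implies
\begin{equation}\label{unif}
f(s)-P(s)\to0,\qquad|s|\to\infty,\quad\sigma,\theta\ge0 .
\end{equation}
If $D<0$, then $P=b_0>0$, so $M$ has finitely many zeros in the quadrant. If $D=0$, then $P(s)\to b_0$ as $\sigma\to\infty$, uniformly in $\theta$. Hence the zeros in the quadrant have bounded real parts.

c) Let $D>0$. By Lemma \ref{L3} we have $\kappa>0$ and
\[
P(\zeta)=\sum_{k=0}^nb_ke^{-t_k\zeta},\qquad n\ge1,\quad0=t_0<\cdots<t_n,\quad b_k\ne0 .
\]
Since $P$ is not a single exponential, it has a zero $\zeta_0$ by Hadamard's factorisation theorem. All its zeros lie in some strip $|\Re\zeta|\le K$.

We first pass from zeros of $P$ to zeros of $M$. Let $P(\zeta)=0$ with $\vartheta=\Im\zeta$ large, and put $s_*=\zeta+\kappa\log(\ii\vartheta)$. For $|w|<1$,
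\[
s_*+w-\kappa\log(s_*+w)=\zeta+w+O(\vartheta^{-1}\log\vartheta).
\]
Hence \eqref{fP} gives $f(s_*+w)=P(\zeta+w)+O(\vartheta^{-\delta_1})$. By Lemma \ref{A2}, $M$ has a zero with real part
\begin{equation}\label{transfer}
\Re\zeta+\kappa\log\vartheta+O(\vartheta^{-\delta_1/(3n)}).
\end{equation}

It remains to show that these real parts come close to every large $T$. Let $N=\lfloor e^{T/(2n\kappa)}\rfloor$. By Dirichlet's approximation theorem there is an integer $\tau$, with $1\le\tau\le N^n\le e^{T/(2\kappa)}$, such that each $t_k\tau$ is within $2\pi/N$ of $2\pi\mathbb Z$. Then $P(\zeta+\ii\tau)-P(\zeta)=O(1/N)$ uniformly in the strip. Starting from $\zeta_0$ and applying Lemma \ref{A2} repeatedly, we find zeros $\zeta_j$ of $P$ with
\[
\zeta_{j+1}=\zeta_j+\ii\tau+O(N^{-1/(3n)}),\qquad j\ge0,
\]
where the implied constant depends on neither $j$ nor $T$. For large $T$ the numbers $\vartheta_j=\Im\zeta_j$ increase to infinity.

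Put $y_j=\Re\zeta_j+\kappa\log\max(\vartheta_j,1)$, so that $y_0<T$ and $y_j\to\infty$. Let $j$ be the first index with $y_j\ge T$. Then $\vartheta_j\ge e^{(T-K)/\kappa}$ and
\[
0\le y_j-T\le y_j-y_{j-1}=O\bigl(N^{-1/(3n)}+\tau/\vartheta_j\bigr).
\]
This bound is exponentially small in $T$, and so is the error in \eqref{transfer} for $\zeta=\zeta_j$. Taking $T=x/p$ and using Lemma \ref{L1}, we obtain \eqref{gaps}. \QED

In the example of Remark b) we have $\kappa=1/\log4$, and \eqref{cI} gives $P(\zeta)=1+\ii(\sqrt\pi/2)2^{-\zeta}$. The zeros of $P$ have real part $\log_2(\sqrt\pi/2)$ and spacing $2\pi/\log2$, so \eqref{example} follows from \eqref{transfer}.

\medskip
\proofof{Theorem \ref{T2}} Write $Z_t$ and $M_t$ for the quantities belonging to the weights $(1,t\lambda_2,\ldots,t\lambda_d)$. Let $I_0=\{1,\ldots,d\}$ if $p>1$, and $I_0=\{d\}$ if $p<1$. By the formulas in the proof of Lemma \ref{L3}, the assumptions make $I_0$ the unique minimiser of $\beta_I$. Put $\beta=\beta_{I_0}$. In both cases $\beta^+_{I_0}=\beta$, and $v_{I_0}$ is the lower endpoint of $Z_t$.

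a) Let $\sigma_0=\gamma/p$. We count the zeros of $M_t$ to the left of the line $\Re s=\sigma_0$, and show that some of them must cross this line as $t\downarrow0$. The function
\[
Q_t(w)=\E{(Z_t/v_{I_0})^{\sigma_0-w}}
\]
is bounded for $\Re w\ge0$. By \eqref{exp} and conjugation there is $\delta_2>0$ such that $w^{\delta_2}\bigl(w^\beta Q_t(w)-|c_{I_0}|\bigr)$ is bounded on the imaginary axis, locally uniformly in $t$. By the Phragm\'en--Lindel\"of principle the same bound holds for $\Re w\ge0$. Consequently the zeros of $M_t$ with $\Re s\le\sigma_0$ lie in a bounded set, locally uniformly in $t\in(0,1)$.

Suppose that $\gamma\notin\EE_t$ for all $t\in(0,t_0)$. For these $t$ no zero lies on the line $\Re s=\sigma_0$. By Rouch\'e's theorem the number of zeros to its left, counted with multiplicity, is locally constant in $t$. It therefore equals some $N<\infty$ throughout $(0,t_0)$.

Let $a=\alpha_1/p$ and $L=\log(1/t)$. The ratio of $Z_t$ to $\max(U_1^p,t)$ lies between two positive constants, and $\pk{U_1^p\le x}$ is of exact order $x^a$ as $x\downarrow0$. Hence for real $\sigma\le0$
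\begin{equation}\label{kink}
L^{-1}\log M_t(\sigma)\to\max(0,-\sigma-a),\qquad t\downarrow0 .
\end{equation}
As in the Yang--Lee theory \cite{YL}, the corner of this limit forces zeros to accumulate. Indeed, let $\Omega$ be the disc $|s+a|<a$, and let $B_t$ be the Blaschke product for $\Omega$ formed from the at most $N$ zeros of $M_t$ in $\Omega$. The functions
\[
h_t=L^{-1}\log|M_t/B_t|
\]
are harmonic in $\Omega$. They are uniformly bounded above for small $t$, since $M_t=O(t^{-2a})$ on $\partial\Omega$. Moreover $h_t(-a)\ge L^{-1}\log M_t(-a)\to0$.

By Harnack's inequality, $h_t$ converges locally uniformly to a harmonic function $h$ along some sequence $t\downarrow0$. We may assume that the zeros of $B_t$ converge in $\overline\Omega$ along this sequence. Then $L^{-1}\log|B_t|\to0$ at all but finitely many points of $\Omega$. By \eqref{kink} and continuity, $h(\sigma)=\max(0,-\sigma-a)$ on $(-2a,0)$. This contradicts the smoothness of $h$.

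b) Fix $t$. For small $\eta>0$, the term of $I_0$ dominates in \eqref{exp} when $0\le\sigma\le\eta\log\theta$ and $\theta$ is large. The zeros with $0<\sigma\le T$ therefore have modulus $O(e^{T/\eta})$. By Jensen's formula $M_t$ has $O(r)$ zeros in $|s|\le r$, and the claim follows from Lemma \ref{L1}. \QED

\proofof{Proposition \ref{P1}} We use Kronecker's theorem in the way that is standard for exponential sums; see \cite{Moreno}. All $\beta_I$ equal $(d-1)/2$, so $\kappa=0$ and $\II_*=\II$. By \eqref{cI}, the terms of $P(s)/b_0$ have moduli
\[
q_I(\sigma)=\Bigl(\frac2{p-1}\Bigr)^{(|I|-1)/2}v_I^\sigma,\qquad q_{\{1\}}(\sigma)=1 .
\]
Their sum exceeds $2$ at $\sigma=0$ and decreases strictly to $1$, so $\gamma_*$ is well defined. Put $\sigma_*=\gamma_*/p$. For any $\ve>0$, the function $P$ is bounded away from zero on $\sigma\ge\sigma_*+\ve$. By \eqref{unif}, $\EE$ has no accumulation point beyond $\gamma_*$.

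Let $0<\sigma<\sigma_*$. We claim that no $q_I$ exceeds the sum of the others. For $I=\{1\}$ this follows from $\sigma<\sigma_*$, and for the other singletons from $q_I\le q_{\{1\}}$. If $|I|\ge2$, then $I$ has two subsets $I',I''$ with $|I|-1$ elements. Since $p\ge3/2$ and $v_I<\min(v_{I'},v_{I''})$, we have $q_I\le2\min(q_{I'},q_{I''})$. This proves the claim. The $q_I$ are thus the side lengths of a closed polygon: $\sum_Iq_Ie^{\ii\phi_I}=0$ for some real $\phi_I$ with $\phi_{\{1\}}=0$.

Recall that $\ell_I=(p-1)\log\mu(I)$, where $\mu_i=\lambda_i^{1/(1-p)}$ and $\mu_1=1$. The $\mu(I)$, $I\ne\{1\}$, are pairwise non-proportional polynomials of degree one in $\mu_2,\ldots,\mu_d$. By unique factorisation, each non-trivial integer relation among the corresponding $\ell_I$ holds only on a null set. For almost all weights these $\ell_I$ are therefore rationally independent.

Kronecker's theorem then gives $\theta_n\to\infty$ with $P(\sigma+\ii\theta_n)\to0$. By \eqref{fP} and Lemma \ref{A2}, $M$ has zeros at distance $o(1)$ from $\sigma+\ii\theta_n$. Hence $\EE$ is dense in $(0,\gamma_*)$. \QED

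\proofof{Proposition \ref{P2}} Put $Z'=\sum_i\lambda_i'U_i^p$. For fixed $s$ with $\Re s>0$, the function $\E{(Z')^s}$ is real analytic in $\vk\lambda'\in(0,\infty)^d$. It tends to $\E{U_1^{ps}}\ne0$ as $\vk\lambda'\to(1,0,\ldots,0)$, so it vanishes only on a null set. Since $M$ has at most countably many zeros, for almost every $\vk\lambda'$ the two Mellin transforms have no common zero with $\Re s>0$. Fix such a $\vk\lambda'$. We adapt the compactness argument of \cite{JMRS} to two factors.

Let $V_1=Z^{1/p}$ and $V_2=(Z')^{1/p}$, and suppose that both $\overline G_k(u)=\pk{RV_k>u}$ are regularly varying. For some $C>1$ we have $\overline G_k(Cu)\le\overline F(u)\le\overline G_k(u/C)$. So the three tails are of the same order, and $RV_1,RV_2$ have a common index $\gamma$.

By Helly's theorem, every sequence $u_n\to\infty$ has a subsequence along which $\overline G_2(u_n)/\overline G_1(u_n)$ converges and $\overline F(u_nx)/\overline G_1(u_n)\to H(x)$ for all $x>0$. The function $\phi(y)=e^{\gamma y}H(e^y)$ is bounded. Define the finite measures $\rho_k(A)=\E{V_k^\gamma\mathbf 1(\log V_k\in A)}$. By dominated convergence $\phi*\rho_1=1$ and $\phi*\rho_2$ is constant.

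Let $\psi$ be the convolution of a Gaussian density with $\rho_1*\check\rho_1+\rho_2*\check\rho_2$, where the check denotes reflection. Then $\phi*\psi$ is constant, and the Fourier transform of $\psi$ is positive everywhere. By Wiener's theorem $\phi$ is constant almost everywhere, and hence everywhere, because $H$ is monotone. The constant is $1/\E{V_1^\gamma}$ for every subsequence. Consequently $\overline F(u)\sim\overline G_1(u)/\E{V_1^\gamma}$, and $R$ is regularly varying. \QED

\section{Appendix}

The first lemma is a form of Erd\'elyi's endpoint estimate \cite{Erdelyi} that allows fractional powers in the amplitude.

\begin{lem}\label{A1}
Let $\nu_j,\ve_j>0$ and $\varsigma_j\in\{-1,1\}$ for $j\le n$, and put $\delta=\min(1,\ve_1,\ldots,\ve_n)$. If $\psi$ is smooth and compactly supported on $\mathbb R^{2n}$, then as $\theta\to\infty$
\[
\int_{(0,\infty)^n}\psi(x_1,x_1^{\ve_1},\ldots,x_n,x_n^{\ve_n})\prod_{j=1}^nx_j^{\nu_j-1}e^{\ii\varsigma_j\theta x_j}\,d\vk x
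=\bigl(\psi(\vk0)+O(\theta^{-\delta})\bigr)\prod_{j=1}^n\Gamma(\nu_j)e^{\ii\pi\varsigma_j\nu_j/2}\theta^{-\nu_j}.
\]
For $\psi$ supported in a fixed compact set, the implied constant is at most a multiple of a fixed $C^N$-norm of $\psi$.
\end{lem}

\proofof{Lemma \ref{A1}} Let $n=1$ and drop the indices. Replacing the amplitude by $\psi(\vk0)e^{-x}$ gives the integral $\psi(\vk0)\Gamma(\nu)(1-\ii\varsigma\theta)^{-\nu}$, which has the stated form. The remainder
\[
k(x)=x^{\nu-1}\bigl(\psi(x,x^\ve)-\psi(\vk0)e^{-x}\bigr)
\]
satisfies $|k^{(j)}(x)|\le C_jx^{\nu+\delta-1-j}$ for $x>0$, and each $k^{(j)}$ decays exponentially at infinity.

Let $\varphi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The part $k(x)\varphi(\theta x)$ contributes $O(\theta^{-\nu-\delta})$. After $N>\nu+\delta$ integrations by parts, the contribution of the other part is at most
\[
C\theta^{-N}\int_{1/\theta}^\infty x^{\nu+\delta-1-N}dx=O(\theta^{-\nu-\delta}).
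\]

For $n>1$, integrate in $x_1$ and divide by the first factor of the product. By the case $n=1$, applied to $\psi$ and to its derivatives in the other variables, the result is $\psi(0,0,\cdot)$ plus a function with fixed compact support whose $C^N$-norms are all $O(\theta^{-\delta})$. Induction completes the proof. \QED

\begin{lem}\label{A2}
Let $P(\zeta)=\sum_{k=0}^nb_ke^{-t_k\zeta}$ with $n\ge1$, $0=t_0<\cdots<t_n$ and $b_0\ne0$, and let $K>0$. There are $C,\ve_0>0$ with the following property. Suppose that $0<\ve\le\ve_0$, $|\Re\zeta|\le K$ and $|P(\zeta)|\le\ve$. If $g$ is analytic in $|w|<1$ and $|g(w)-P(\zeta+w)|\le\ve$ there, then $g$ has a zero with $|w|\le C\ve^{1/(3n)}$.
\end{lem}

\proofof{Lemma \ref{A2}} The Vandermonde matrix of $-t_0,\ldots,-t_n$ is invertible, so $b_0$ is a fixed linear combination of $P(\zeta),\ldots,P^{(n)}(\zeta)$. For small $\ve_0$, Cauchy's estimates therefore give $\max_{0\le j\le n}|g^{(j)}(0)|\ge c$, with $c>0$ depending only on $P$. Also $|g|<C_1$, with $C_1$ depending only on $P$ and $K$, and $|g(0)|\le2\ve$.

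Suppose that $g$ has no zero in $|w|<r$, where $r\le1$. Harnack's inequality for the positive harmonic function $\log(C_1/|g|)$ gives $|g(w)|\le C_1^{2/3}(2\ve)^{1/3}$ for $|w|\le r/2$. By Cauchy's estimates again,
\[
c\le n!\,(2/r)^nC_1^{2/3}(2\ve)^{1/3}.
\]
Hence $r=O(\ve^{1/(3n)})$, which proves the claim. \QED

\end{document}
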